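# A TIKHONOV SELECTION THEOREM FOR VECTOR VARIATIONAL INEQUALITIES WITH A CONVEX POTENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what Tikhonov regularization selects in a bilevel vector variational inequality whose lower level derives from a $C$-convex potential. Here $C$ is any proper closed convex cone with interior points, the lower level solution set may be nonconvex, and no scalarization of the lower level is fixed. Consider a scalar upper level objective that is strongly convex relative to the auxiliary function, admissible steps $\rho_n$, and parameters $\varepsilon_n\downarrow0$ with $\sum\rho_n\varepsilon_n=\infty$. We prove that the vector auxiliary principle, subject to a descent test, either tends to infinity or converges in norm. The limit solves the lower level, and it is optimal for the upper level among all points that are at least as good for the lower level. The condition on the series is necessary. In Hilbert spaces, an inertial version with $\varepsilon_n=c/n^2$ combines this conclusion with the optimal rate $O(1/n^2)$. No error bound or continuity of a solution map is assumed. On bounded sets, we also treat nonpotential upper levels and, for cluster points, potential upper levels with finitely many criteria.

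**Keywords.** Bilevel vector variational inequalities; Tikhonov regularization; Auxiliary principle; Strong convergence; Acceleration.

## 1. INTRODUCTION

Vector variational inequalities were introduced by Giannessi [14], and they contain the optimality conditions of convex vector optimization. Their solution sets are usually large, so one would like to select a solution and approximate it in norm. For scalar monotone problems, Browder [6] showed that a vanishing strongly monotone perturbation does both. Iterative and continuous versions of this principle can be found in [7, 11]. Its combination with Nesterov's acceleration was initiated in [1]. For a single objective, strong selection at the critical decay of the parameter has recently been studied by Shehu [16].

Chadli and Mohapatra [8] carried the principle over to bilevel vector variational inequalities. They reduced the two levels to one regularized vector problem and approximated it by a vector auxiliary principle. Their assumptions, however, exclude conflicting criteria. The reduction requires an explicit pseudomonotonicity condition, under which every lower level solution solves all the scalarized problems at once. The algorithm requires a nonzero functional that is nonnegative outside $-\operatorname{int}(C)$, which forces $C$ to be a half-space.

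When the criteria do conflict, one can freeze a scalarization and apply the scalar theory. The standard vector methods do not work in this way. In the steepest descent method [12], the proximal method [4], the proximal gradient method [19] and their accelerated versions [17, 20], the weights are produced anew at each step, and their variation is not controlled. The closest result to ours is due to Boţ and Sonntag [5]. They consider a continuous inertial system in a Hilbert space, with finitely many smooth criteria $f_i$ and a Tikhonov coefficient of order $t^{-p}$. They obtain strong convergence in a regime with $p<2$, assuming that the least norm minimizer of $\max_i(f_i-q_i)$ depends continuously on $q$. This assumption can fail in finite dimensions.

In this paper, we prove strong convergence with no assumption of that kind, for a general ordering cone. The main results are Theorems 4.2 and 4.3, for a scalar upper level objective that is strongly convex relative to the auxiliary function. Theorem 4.2 holds in reflexive Banach spaces with a uniformly convex auxiliary function, under the exact condition $\sum\rho_n\varepsilon_n=\infty$. Theorem 4.3 holds in Hilbert spaces and gives norm convergence together with the rate $O(1/n^2)$. In both, the only alternative to convergence is $\|x_n\|\to\infty$. The proofs do not track a regularization path, since such a path may have the wrong limit (Example 3.1). We identify the limit from the whole sequence, and compare it with the current iterate by summing a descent inequality over the future.

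Two restrictions should be stated. First, the limit is compared only with the lower level solutions that are at least as good as it. Under the pseudomonotonicity condition of [8], these are all the solutions. In general, the problem of comparison with all of them may have no solution (Remark 2.1). Second, the lower level must have a potential. Example 3.2 shows that $C$-monotonicity cannot replace this assumption in Theorem 3.1.

Section 2 states the problem and collects some lemmas. Section 3 deals with the regularized one level problem on a bounded set. Section 4 contains the vector auxiliary principle, its inertial version and the main theorems.

## 2. PROBLEM FORMULATION AND PRELIMINARIES

Let $X$ be a reflexive Banach space, $K\subset X$ a nonempty closed convex set, and $Z$ a Banach space. Let $C\ne Z$ be a closed convex cone with nonempty interior, and fix $e\in\operatorname{int}(C)$. We write $z\le z'$ if $z'-z\in C$. Inner products are denoted by $(\cdot|\cdot)$.

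Let $C^*$ be the positive polar cone of $C$. The set $B=\{\lambda\in C^*:\langle\lambda,e\rangle=1\}$ is nonempty and weak\* compact. Put
$$\xi(z)=\max_{\lambda\in B}\langle\lambda,z\rangle,\qquad \underline\xi(z)=\min_{\lambda\in B}\langle\lambda,z\rangle=-\xi(-z).$$
The functional $\xi$ is that of [13]. It is Lipschitz, sublinear and nondecreasing, and
$$\xi(z+te)=\xi(z)+t,\qquad \xi(z)\le t\iff z\le te,\qquad \xi(z)\ge0\iff z\notin-\operatorname{int}(C).$$

A map is *$C$-convex* if it satisfies the convexity inequality for the order $\le$. A map $\varphi:K\to Z$ is *$C$-lower semicontinuous* if, for each $x\in K$ and $\delta>0$, we have $\varphi(x)\le\varphi(y)+\delta e$ for all $y\in K$ near $x$.

Except in Example 3.2, we assume the following:

- $F=f'$, where $f:X\to Z$ is $C$-convex and continuously differentiable;
- $\varphi:K\to Z$ is $C$-convex and $C$-lower semicontinuous.

We call $\Phi=f+\varphi$ the *potential*. For every $z\in Z$, the function $\xi(\Phi(\cdot)-z)$ is convex and lower semicontinuous. Hence $\{y\in K:\Phi(y)\le z\}$ is convex and weakly closed.

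The lower level problem is to find $x\in K$ such that
$$\langle F(x),y-x\rangle+\varphi(y)-\varphi(x)\notin-\operatorname{int}(C)\quad\text{for all }y\in K.\tag{2.1}$$
Its solution set is denoted by $\mathbb S$. Given $G:K\to\mathcal L(X,Z)$, the bilevel problem of [8] asks for $x^*\in\mathbb S$ such that
$$\langle G(x^*),y-x^*\rangle\notin-\operatorname{int}(C)\quad\text{for all }y\in\mathbb S.\tag{2.2}$$
Put $\mathbb S(x)=\{y\in K:\Phi(y)\le\Phi(x)\}$. The problem that we shall solve asks for $x^*\in\mathbb S$ such that
$$\langle G(x^*),y-x^*\rangle\notin-\operatorname{int}(C)\quad\text{for all }y\in\mathbb S(x^*).\tag{2.3}$$

**Lemma 2.1.**

(a) *Let $x\in K$ and $l\in\mathcal L(X,Z)$. Then $x$ satisfies (2.1) with $F(x)+l$ in place of $F(x)$ if and only if $\xi(\Phi(y)-\Phi(x)+\langle l,y-x\rangle)\ge0$ for all $y\in K$. In particular, $\mathbb S(x)\subset\mathbb S$ for $x\in\mathbb S$.*

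(b) *If $x_n\to x$ in $K$ and $\liminf_n\xi(\Phi(y)-\Phi(x_n))\ge0$ for each $y\in K$, then $x\in\mathbb S$.*

*Proof.* (a) Necessity follows from $\langle F(x),y-x\rangle\le f(y)-f(x)$. For sufficiency, test the inequality at $x+t(y-x)$, use the $C$-convexity of $\varphi$, divide by $t$ and let $t\downarrow0$.

(b) For $\delta>0$ and large $n$, we have $\Phi(x)\le\Phi(x_n)+\delta e$. Thus $\xi(\Phi(y)-\Phi(x))\ge\xi(\Phi(y)-\Phi(x_n))-\delta$, and (a) applies. $\square$

**Remark 2.1.**

(1) Let $h(x,y)$ be the vector in (2.1). The pseudomonotonicity condition of [8, Theorem 3.3] says that $h(x,y)\notin-\operatorname{int}(C)$ implies $h(y,x)\le0$. Assume it, and let $w\in\mathbb S$, $y\in K$ and $y_t=w+t(y-w)$. From $h(y_t,w)\le0$ we get $\langle F(y_t),y-w\rangle+\varphi(y)-\varphi(w)\ge0$. Letting $t\downarrow0$ gives $\Phi(w)\le\Phi(y)$. Hence $\mathbb S(x)=\mathbb S$ for all $x\in\mathbb S$, and (2.2) and (2.3) coincide.

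(2) In general, (2.2) may be unsolvable. Take $K=[0,1]^2$, $C=\mathbb R^2_+$, $e=(1,1)$, $\Phi(x)=x$ and $\langle G(x),v\rangle=(x-e|v)e$. Then $\mathbb S$ consists of the two edges through the origin. A solution of (2.2) would be the projection of $e$ onto $\operatorname{conv}(\mathbb S)$, which is $(\frac12,\frac12)\notin\mathbb S$.

**Lemma 2.2.** *Let real sequences satisfy $(1+\tau_n)a_n\le a_{n-1}+\tau_nb_n$ with $\tau_n>0$. Then $a_n\le\max\{a_0,b_1,\dots,b_n\}$. If $\sum\tau_n=\infty$, then $\limsup a_n\le\limsup b_n$.*

*Proof.* Whenever $b_n\le b$, we have $(a_n-b)^+\le(a_{n-1}-b)^+/(1+\tau_n)$. $\square$

**Lemma 2.3.** [3] *Let $D\subset X$ be nonempty, bounded, closed and convex. Let $A:D\to X^*$ be monotone and hemicontinuous, and let $\chi:D\to\mathbb R$ be convex and lower semicontinuous. Then some $x\in D$ satisfies $\langle A(x),y-x\rangle+\chi(y)-\chi(x)\ge0$ for all $y\in D$.*

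Throughout the paper, $\{\varepsilon_n\}_{n\ge0}$ is a positive nonincreasing sequence with limit $0$, and $v_n=x_n-x_{n-1}$.

## 3. SELECTION RESULTS FOR THE ONE LEVEL VECTOR PROBLEM

In this section $K$ is bounded, with diameter $R$. The one level problem of [8] is to find $x\in K$ such that
$$(\mathcal P_\varepsilon)\qquad\langle F(x)+\varepsilon G(x),y-x\rangle+\varphi(y)-\varphi(x)\notin-\operatorname{int}(C)\quad\text{for all }y\in K.$$
When the criteria conflict, limits of its solutions need not solve even (2.3). The cause is the discontinuity that is excluded by assumption in [5].

**Example 3.1.** Let $K=\{(s,t,u):s^2\le tu,\ t,u\in[0,1]\}$, $C=\mathbb R^2_+$ and $e=(1,1)$. Take $\Phi(s,t,u)=(t+s,t-s)$ and $\langle G(x),v\rangle=(x|v)e$. For $\varepsilon\le1$, put $a=\varepsilon^{1/4}$. Since $t-as$ is a convex combination of the criteria, the minimizer $x_\varepsilon$ of $t-as+\frac\varepsilon2\|x\|^2$ on $K$ solves $(\mathcal P_\varepsilon)$. Comparison with $(a/2,a^2/4,1)$ gives
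$$-\frac{a^2}4u_\varepsilon\le t_\varepsilon-as_\varepsilon\le-\frac{a^2}4+\frac{3\varepsilon}2 .$$
Therefore $x_\varepsilon\to\bar x=(0,0,1)$. But $0\in\mathbb S(\bar x)$ and $\langle G(\bar x),0-\bar x\rangle=-e$.

We now show that this cannot happen when each regularized solution improves on the preceding one. We allow approximate solutions $x_n\in K$, in the sense that, for $n\ge1$ and $y\in K$,
$$\xi\big(\Phi(y)-\Phi(x_n)+\varepsilon_n\langle G(x_n),y-x_n\rangle\big)\ge-\varepsilon_n\eta_n\|v_n\|\,\|y-x_n\|,\tag{3.1}$$
where $0\le\eta_n\to0$. By Lemma 2.1, the case $\eta_n=0$ is problem $(\mathcal P_{\varepsilon_n})$.

**Theorem 3.1.** *Let $K$ be bounded and let $\{x_n\}\subset K$ satisfy (3.1). Assume that:*

(i) *$\langle G(x),v\rangle=\langle A(x),v\rangle e$, where $A:K\to X^*$ is bounded, hemicontinuous and strongly monotone with modulus $\mu>0$;*

(ii) *$\Phi(x_n)+\varepsilon_n\langle G(x_n),v_n\rangle\le\Phi(x_{n-1})$ for $n\ge1$.*

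*Then $\{x_n\}$ converges strongly to a solution of (2.3). Under (i), such a sequence exists for every $x_0\in K$, with $\eta_n=0$.*

*Proof.* **Step 1.** We construct the sequence. Apply Lemma 2.3 on $K$ to $\varepsilon_nA$ and $\chi=\xi(\Phi(\cdot)-\Phi(x_{n-1}))$, and call the solution $x_n$. By sublinearity, $\chi(y)-\chi(x_n)\le\xi(\Phi(y)-\Phi(x_n))$, which gives (3.1) with $\eta_n=0$. The choice $y=x_{n-1}$ gives (ii).

**Step 2.** We show that, for any sequence as in the statement, the total increase of $\Phi$ after time $n$ is $o(\varepsilon_n)$. Let $\|A\|\le M$ on $K$, and put
$$d_n=\xi(\Phi(x_n)-\Phi(x_{n-1})),\qquad a_n=\langle A(x_n),v_{n+1}\rangle,\qquad b_n=\varepsilon_n\|v_n\|.$$
From (3.1) with $y=x_{n+1}$, condition (ii) and strong monotonicity,
$$-\varepsilon_na_n-\eta_nb_n\|v_{n+1}\|\le d_{n+1}\le-\varepsilon_{n+1}\big(a_n+\mu\|v_{n+1}\|^2\big).\tag{3.2}$$
Hence
$$\mu b_{n+1}\|v_{n+1}\|\le(\varepsilon_n-\varepsilon_{n+1})a_n+\eta_nb_n\|v_{n+1}\|.\tag{3.3}$$
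In particular, $\mu b_{n+1}\le M(\varepsilon_n-\varepsilon_{n+1})+\eta_nb_n$. If $n$ is so large that $\eta_m\le\mu/2$ for $m\ge n$, summation gives
$$\sum_{m\ge n}b_m\le2(R+M/\mu)\varepsilon_n .$$
Suppose that $d_{n+1}>0$. Then $a_n<0$ by (3.2), so (3.3) improves to $\mu b_{n+1}\le\eta_nb_n$. Also $d_{n+1}\le Mb_{n+1}$ by (3.2). Thus $d_{n+1}^+\le(M/\mu)\eta_nb_n$ in all cases, and
$$\sigma_n:=\sum_{m>n}d_m^+=o(\varepsilon_n).$$

**Step 3.** We identify the limit. The vectors $W_n=\Phi(x_n)+\sigma_ne$ are nonincreasing. The set
$$D=\{y\in K:\Phi(y)\le W_n\text{ for all }n\}\tag{3.4}$$
is closed and convex. It contains every weak cluster point of $\{x_n\}$, because $\Phi(x_m)\le W_m\le W_n$ for $m\ge n$. By Lemma 2.3, there is $x^*\in D$ with $\langle A(x^*),y-x^*\rangle\ge0$ for all $y\in D$. Consequently,
$$\liminf_n\langle A(x^*),x_n-x^*\rangle\ge0 .$$
On the other hand, $\xi(\Phi(x^*)-\Phi(x_n))\le\sigma_n$, so (3.1) gives
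$$\langle A(x_n),x_n-x^*\rangle\le\sigma_n/\varepsilon_n+\eta_nR^2\to0 .$$
Strong monotonicity now yields $x_n\to x^*$. By (3.1) and Lemma 2.1(b), $x^*\in\mathbb S$. Since $\mathbb S(x^*)\subset D$, the point $x^*$ solves (2.3). $\square$

**Remark 3.1.** Algorithm 4.1 of [8] adds the term $\rho_n^{-1}\langle T(y-x_n),v_n\rangle$ to $(\mathcal P_{\varepsilon_n})$, where $T:X\to\mathcal L(X,Z)$ is bounded and linear. Its iterates satisfy (3.1) whenever $\rho_n\varepsilon_n\to\infty$. This includes the choice $\rho_n=\varepsilon_n^{-2}$ proposed there. No symmetry of $T$ is needed.

In the next result, neither level is scalarized.

**Theorem 3.2.** *Let $K$ be bounded, let $Z$ be finite dimensional, and let $\{x_n\}\subset K$ satisfy (3.1). Assume that:*

(i) *$G=\psi'$ for a differentiable $\psi:X\to Z$, $G$ is bounded on $K$, and $\langle G(x)-G(y),x-y\rangle\ge\mu\|x-y\|^2e$ on $K$, with $\mu>0$;*

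(ii) *$\Psi_n(x_n)\le\Psi_n(x_{n-1})$ for $n\ge1$, where $\Psi_n=\Phi+\varepsilon_n\psi$.*

*Then $\{x_n\}$ is relatively compact in norm, and all its cluster points solve (2.3). Under (i), such a sequence exists for every $x_0\in K$, with $\eta_n=0$.*

*Proof.* For existence, let $x_n$ minimize $\xi(\Psi_n(\cdot)-\Psi_n(x_{n-1}))$ on $K$. Then (ii) holds, and $\xi(\Psi_n(y)-\Psi_n(x_n))\ge0$ on $K$. The argument of Lemma 2.1(a) gives (3.1).

For convergence, note that $\psi$ is bounded on $K$. After adding a multiple of $e$, we may assume $\psi\ge0$ there. Put $W_n=\Psi_n(x_n)$. By (ii),
$$W_{m+1}\le W_m-(\varepsilon_m-\varepsilon_{m+1})\psi(x_m).$$
As before, the set $D$ in (3.4) is closed and convex and contains all weak cluster points. Let $y\in D$. Sum the last inequality over $n\le m\le N$, use $\Phi(y)\le W_{N+1}$, and let $N\to\infty$. This gives
$$\Psi_n(y)-\Psi_n(x_n)\le\sum_{m\ge n}(\varepsilon_m-\varepsilon_{m+1})\big(\psi(y)-\psi(x_m)\big).\tag{3.5}$$
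By (3.1) and the separation theorem, there is $\lambda_n\in B$ such that
$$\big\langle\lambda_n,\Phi(y)-\Phi(x_n)+\varepsilon_n\langle G(x_n),y-x_n\rangle\big\rangle\ge-\varepsilon_n\eta_nR^2\quad\text{for all }y\in K.$$
The function $\langle\lambda_n,\psi\rangle$ is $\mu$-strongly convex on $K$. Together with (3.5), this yields
$$\frac\mu2\|y-x_n\|^2\le\sup_{m\ge n}\langle\lambda_n,\psi(y)-\psi(x_m)\rangle+\eta_nR^2\quad\text{for all }y\in D.\tag{3.6}$$

Every subsequence has a further subsequence along which $\lambda_n\to\lambda\in B$. Let $x^*$ minimize $\langle\lambda,\psi\rangle$ on $D$. Weak lower semicontinuity gives $\limsup_m\langle\lambda,\psi(x^*)-\psi(x_m)\rangle\le0$ along the whole sequence. Since $\psi$ is bounded, (3.6) shows that $x_n\to x^*$ along the subsequence. By (3.1) and Lemma 2.1(b), $x^*\in\mathbb S$. Finally, $\langle\lambda,\langle G(x^*),y-x^*\rangle\rangle\ge0$ on $D\supset\mathbb S(x^*)$, so $x^*$ solves (2.3). $\square$

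When $F=f'$, condition (ii) of Theorem 3.1 follows from
$$\langle F(x_n)+\varepsilon_nG(x_n),x_{n-1}-x_n\rangle+\varphi(x_{n-1})-\varphi(x_n)\in C.\tag{3.7}$$
This condition makes sense for every $C$-monotone $F$, but without a potential it does not give convergence.

**Example 3.2.** Identify $X=\mathbb R^2$ with $\mathbb C$, and let $K$ be the disc of radius $2$ about $0$. Take $Z=\mathbb R\times\mathbb C$, $C=\{(t,\zeta):t\ge|\zeta|\}$, $e=(1,0)$ and $\varphi=0$. Put
$$\langle F(x),v\rangle=\big((-ix|v),\,v\big),\qquad A(x)=(1+i)x .$$
Then $F$ is affine and $C$-monotone, and $A$ is strongly monotone. Let $\varepsilon_n=1/(n+2)$ and $m_n=-i+\varepsilon_n(1+i)$, so that $|m_n|$ increases strictly to $1$. Let $t_n>0$ solve $|1+t_nm_n|=|m_n|/|m_{n-1}|$, and set
$$x_0=\sqrt2,\qquad x_n=\frac{x_{n-1}}{1+t_nm_n}.$$
Then $u_n=m_nx_n$ has modulus $1$, and $\langle F(x_n)+\varepsilon_nG(x_n),v\rangle=((u_n|v),v)$. This vector never lies in $-\operatorname{int}(C)$, so $x_n$ solves $(\mathcal P_{\varepsilon_n})$. For $v=x_{n-1}-x_n=t_nu_n$ it lies in $C$, so (3.7) holds.

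However, $2\varepsilon_nt_n+|m_n|^2t_n^2=(2+o(1))n^{-2}$, and hence $nt_n\to\sqrt3-1$. The argument of $x_n$ therefore increases by $(\sqrt3-1+o(1))/n$ at step $n$. Every point of the unit circle is a cluster point.

## 4. THE VECTOR AUXILIARY PRINCIPLE WITH DESCENT

We no longer assume that $K$ is bounded or that the iterates nearly solve $(\mathcal P_{\varepsilon_n})$. Each step will use one evaluation of $F$.

Let $g,\omega:X\to\mathbb R$ be continuous, convex and Gâteaux differentiable. The function $g$ is the upper level objective, and $\omega$ is an auxiliary function in the sense of Cohen [10]. Put
$$\langle G(x),v\rangle=\langle g'(x),v\rangle e,\qquad \Delta(y,x)=\omega(y)-\omega(x)-\langle\omega'(x),y-x\rangle .$$
We assume that there are $\sigma,\mu>0$, $p\ge2$ and $L\ge0$ such that, for all $x,y\in X$:

(A₁) $\Delta(y,x)\ge\sigma\|y-x\|^p$;

(A₂) $f(y)\le f(x)+\langle F(x),y-x\rangle+L\Delta(y,x)e$;

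(A₃) $g(y)\ge g(x)+\langle g'(x),y-x\rangle+\mu\Delta(y,x)$.

Condition (A₂) is a vector form of relative smoothness [2]. In a Hilbert space with $\omega=\frac12\|\cdot\|^2$, the conditions hold if $F$ is Lipschitz and $g$ is strongly convex. In $L^q$ with $1<q<\infty$, they hold for $f=0$ and $g=\omega=\|\cdot\|^{\max\{2,q\}}$; see [21].

The function $g$ is coercive. Adding a constant, we assume that $g\ge0$. We write $\Psi^\varepsilon=\Phi+\varepsilon ge$ and $\Psi_n=\Psi^{\varepsilon_n}$.

Given $z\in X$ and $\rho,\varepsilon>0$, the *auxiliary problem* is to find $x\in K$ such that, for all $y\in K$,
$$\rho\big[\langle F(z)+\varepsilon G(x),y-x\rangle+\varphi(y)-\varphi(x)\big]+\langle\omega'(x)-\omega'(z),y-x\rangle e\notin-\operatorname{int}(C).\tag{4.1}$$

**Theorem 4.1.** *Assume (A₁)–(A₃) and $\rho L\le1$.*

(a) *Every solution $x$ of (4.1) satisfies*
$$\rho\,\underline\xi\big(\Psi^\varepsilon(x)-\Psi^\varepsilon(y)\big)\le\Delta(y,z)-(1+\mu\rho\varepsilon)\Delta(y,x)\quad\text{for all }y\in K.\tag{4.2}$$

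(b) *For every $w\in K$, problem (4.1) has a solution $x$ such that*
$$\rho\Psi^\varepsilon(x)+\Delta(w,x)e\le\rho\Psi^\varepsilon(w)+\Delta(w,z)e.\tag{4.3}$$

*Proof.* We use the identity
$$\langle\omega'(x)-\omega'(z),y-x\rangle=\Delta(y,z)-\Delta(y,x)-\Delta(x,z).\tag{4.4}$$

(a) By $C$-convexity and (A₂), $\langle F(z),y-x\rangle\le f(y)-f(x)+L\Delta(x,z)e$. Apply $\xi$ to the vector in (4.1), and insert this bound, (A₃) and (4.4). The result is (4.2).

(b) We use the subproblem of [19, 20]. Put
$$\chi(y)=\rho\,\xi\big(f(z)+\langle F(z),y-z\rangle+\varphi(y)-\Phi(w)\big).$$
The function $\chi+\rho\varepsilon g+\Delta(\cdot,z)$ is convex, lower semicontinuous and coercive on $K$. Its minimizer $x$ satisfies
$$\chi(y)-\chi(x)+\langle\rho\varepsilon g'(x)+\omega'(x)-\omega'(z),y-x\rangle\ge0\quad\text{for all }y\in K.$$
By sublinearity of $\xi$, this implies (4.1). Now take $y=w$. We have $\chi(w)\le0$ by $C$-convexity, and $\chi(x)\ge\rho\,\xi(\Phi(x)-\Phi(w))-\Delta(x,z)$ by (A₂). With the convexity of $g$ and (4.4), we obtain
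$$\rho\,\xi\big(\Psi^\varepsilon(x)-\Psi^\varepsilon(w)\big)\le\Delta(w,z)-\Delta(w,x),$$
which is (4.3). $\square$

**Algorithm 4.1.** Take $\rho_n>0$ with $\rho_nL\le1$.

STEP 1: Choose $x_0\in K$ and put $n=1$.

STEP 2: Choose any solution $x_n$ of (4.1), with $(\rho,\varepsilon,z)=(\rho_n,\varepsilon_n,x_{n-1})$, such that $\Psi_n(x_n)\le\Psi_n(x_{n-1})$.

STEP 3: Increase $n$ by one and return to Step 2.

Step 2 is possible by Theorem 4.1(b) with $w=z$. To exploit (4.2), we need a point $y$ for which every criterion of $\Psi_n(x_n)-\Psi_n(y)$ is at least $-o(\varepsilon_n)$. In the scalar case, this comes from the minimality of the lower level value at $y$. With conflicting criteria, no point is minimal for all of them. The following lemma replaces that argument.

**Lemma 4.1.** *Let $x_n\in K$, $W_n\in Z$ and $r_n\ge0$ satisfy, for $n\ge0$,*
$$\Phi(x_n)\le W_n,\qquad W_{n+1}\le W_n-\big[(\varepsilon_n-\varepsilon_{n+1})g(x_n)+r_n\big]e.\tag{4.5}$$
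*Define $D$ by (3.4). For $y\in K$, put*
$$\delta_n(y)=\sup_{m\ge n}\big(g(y)-g(x_m)\big)^+,\qquad V_n(y)=\underline\xi\big(W_n-\Psi_n(y)\big)+\varepsilon_n\delta_n(y).$$
*Then $0\le\delta_n(y)\le g(y)$, and the following hold:*

(a) *$V_{n+1}(y)\le V_n(y)-r_n$ for all $y\in K$;*

(b) *$V_n(y)\ge0$ for all $y\in D$;*

(c) *if $D=\emptyset$, then $\|x_n\|\to\infty$;*

(d) *if $\{x_n\}$ is bounded, then $g$ has a minimizer $x^*$ on $D$, and $\delta_n(x^*)\to0$. This point solves (2.3) as soon as it belongs to $\mathbb S$.*

*Proof.* The numbers $\gamma_n=g(y)-\delta_n(y)$ are nondecreasing, and $0\le\gamma_n\le\min\{g(y),g(x_n)\}$. We have $V_n(y)=\underline\xi(W_n-\Phi(y))-\varepsilon_n\gamma_n$ and
$$\varepsilon_n\gamma_n-\varepsilon_{n+1}\gamma_{n+1}\le(\varepsilon_n-\varepsilon_{n+1})g(x_n).$$
Together with (4.5), this proves (a).

If $y\in D$, then $V_n(y)\ge V_N(y)\ge-\varepsilon_Ng(y)$ for all $N\ge n$. Letting $N\to\infty$ proves (b).

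Since $\Phi(x_m)\le W_n$ for $m\ge n$, the closed convex set $D$ contains the limit of every weakly convergent subsequence. Reflexivity gives (c).

In case (d), $D$ is nonempty, so the coercive function $g$ has a minimizer $x^*$ on it. Weak lower semicontinuity gives $\liminf g(x_m)\ge g(x^*)$, that is, $\delta_n(x^*)\to0$. Finally, $\langle g'(x^*),y-x^*\rangle\ge0$ on $D\supset\mathbb S(x^*)$. $\square$

**Theorem 4.2.** *Assume (A₁)–(A₃) and $\sum\rho_n\varepsilon_n=\infty$. Let $\{x_n\}$ be generated by Algorithm 4.1, and define $D$ by (3.4) with $W_n=\Psi_n(x_n)$.*

(a) *If $D=\emptyset$, then $\|x_n\|\to\infty$.*

(b) *Otherwise, $\{x_n\}$ converges strongly to the minimizer of $g$ on $D$, and this point solves (2.3).*

*Proof.* The descent test gives (4.5) with $r_n=0$. Thus (a) is Lemma 4.1(c). Suppose that $D\neq\emptyset$.

**Step 1.** We prove convergence. Let $y\in D$ and $\tau_n=\rho_n\varepsilon_n$. By (4.2) and Lemma 4.1(b),
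$$(1+\mu\tau_n)\Delta(y,x_n)\le\Delta(y,x_{n-1})+\tau_n\delta_n(y).$$
Lemma 2.2 gives
$$\limsup_n\Delta(y,x_n)\le\mu^{-1}\lim_n\delta_n(y).$$
By (A₁), the sequence is bounded. We may therefore take for $y$ the point $x^*$ of Lemma 4.1(d). The right-hand side is then zero, so $x_n\to x^*$.

**Step 2.** We show that $x^*\in\mathbb S$. Otherwise, $\Phi(y)\le\Phi(x^*)-\kappa e$ for some $y\in K$ and $\kappa>0$. Since $\Phi(x^*)\le W_n$, for large $n$ we have
$$\underline\xi\big(W_n-\Psi_n(y)\big)\ge\kappa-\varepsilon_ng(y)\ge\kappa/2 .$$
Then (4.2) gives $\Delta(y,x_n)\le\Delta(y,x_{n-1})-\kappa\rho_n/2$. This is impossible, because $\sum\rho_n=\infty$. $\square$

**Remark 4.1.**

(1) The condition $\sum\rho_n\varepsilon_n=\infty$ is necessary. Let $X=K=\mathbb R$, $f=\varphi=0$ and $g(x)=\omega(x)=x^2/2$. The only solution of (2.3) is $0$, and $x_n=x_0\prod_{k\le n}(1+\rho_k\varepsilon_k)^{-1}$.

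(2) For any sequence satisfying (4.5), the set $D$ is nonempty in each of the following cases:

- the sets $\{\Phi\le z\}$ are bounded;
- some point minimizes all criteria, as in Remark 2.1(1) when $\mathbb S\ne\emptyset$;
- $C=\mathbb R^m_+$, $\Phi$ is bounded below and $\Phi(K)+C$ is closed.

In the last case, $W_n$ decreases to a point of $\Phi(K)+C$.

We now accelerate the method. Let $X$ be a Hilbert space and $\omega=\frac12\|\cdot\|^2$.

**Algorithm 4.2.** Take $\alpha>3$ and $\rho>0$ with $\rho L\le1$, and put $\theta_n=n/(n+\alpha)$.

STEP 1: Choose $x_0=x_{-1}\in K$ and put $n=0$.

STEP 2: Put $z_n=x_n+\theta_nv_n$. Choose any solution $x_{n+1}$ of (4.1) that satisfies (4.3), with $(\varepsilon,z,w)=(\varepsilon_{n+1},z_n,x_n)$.

STEP 3: Increase $n$ by one and return to Step 2.

**Theorem 4.3.** *Let $X$ be a Hilbert space, let $\omega=\frac12\|\cdot\|^2$, and assume (A₂), (A₃) and*
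$$\sup_n n^2\varepsilon_n<\infty,\qquad\sum_n n\varepsilon_n=\infty .$$
*Let $\{x_n\}$ be generated by Algorithm 4.2, and define $D$ by (3.4) with $W_n=\Psi_n(x_n)+\frac1{2\rho}\|v_n\|^2e$.*

(a) *There is a constant $M$ such that, for all $n\ge1$ and $y\in K$,*
$$\Phi(y)-\Phi(x_n)+\frac{M(1+g(y))}{n^2}\,e\notin-\operatorname{int}(C).$$

(b) *If $D=\emptyset$, then $\|x_n\|\to\infty$. Otherwise, $\{x_n\}$ converges strongly to the minimizer of $g$ on $D$, and this point solves (2.3).*

*Proof.* We use an energy of the type known from the scalar case [9, 18], with $V_n$ in place of the total energy gap. Fix $y\in K$, and put
$$s_n=n+\alpha,\qquad t_n=s_n-1,\qquad\tau_n=s_n\varepsilon_{n+1},$$
$$k_n=\tfrac12\|v_n\|^2,\qquad h_n=\tfrac12\|x_n-y\|^2,\qquad H_n=t_nh_n-nh_{n-1}.$$
By assumption, $\sum\tau_n=\infty$ and $s_n\tau_n\le c$ for some constant $c$.

**Step 1.** We derive two recursions. By (4.3), condition (4.5) holds with $r_n=(1-\theta_n^2)k_n/\rho$. Write $\delta_n=\delta_n(y)$ and
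$$U_n=\rho V_n(y)=\rho\,\underline\xi\big(\Psi_n(x_n)-\Psi_n(y)\big)+k_n+\rho\varepsilon_n\delta_n .$$
Since $s_n(1-\theta_n)=\alpha$, Lemma 4.1(a) gives
$$s_n(U_{n+1}-U_n)\le-\alpha(1+\theta_n)k_n.\tag{4.6}$$
Next, we have
$$\tfrac12\|z_n-y\|^2=h_n+\theta_n(h_n-h_{n-1})+\theta_n(1+\theta_n)k_n,$$
$$H_{n+1}-H_n=s_n(h_{n+1}-h_n)-n(h_n-h_{n-1}).$$
Thus (4.2), multiplied by $s_n$, becomes
$$H_{n+1}-H_n\le s_nk_{n+1}+n(1+\theta_n)k_n-s_nU_{n+1}-\rho\tau_n(\mu h_{n+1}-\delta_{n+1}).\tag{4.7}$$

**Step 2.** We combine the recursions. Put $\beta=2\alpha/3$, so that $2<\beta<\alpha-1$. Fix $b\in(2,\beta)$ with $b\ge\beta-1$, and define
$$E_n=s_nt_nU_n-\beta t_nk_n+bH_n .$$
Note that $t_{n+1}=s_n$ and $s_{n+1}t_{n+1}-s_nt_n=2s_n$. When (4.6) and (4.7) are inserted into $E_{n+1}-E_n$, the coefficient of $k_n$ is
$$-\alpha t_n(1+\theta_n)+\beta t_n+bn(1+\theta_n)\le-\frac\alpha3\big[(\alpha-1)(1+3\theta_n)-\alpha\theta_n\big]\le0 .$$
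Here we used $b\le\beta$ and $n(1-\theta_n)=\alpha\theta_n$. Therefore
$$E_{n+1}-E_n\le-(b-2)s_nU_{n+1}-(\beta-b)s_nk_{n+1}-b\rho\tau_n(\mu h_{n+1}-\delta_{n+1}).\tag{4.8}$$
Since $h_{n+1}-h_n\le(x_{n+1}-y|v_{n+1})$, Young's inequality gives
$$H_{n+1}=(\alpha-1)h_{n+1}+(n+1)(h_{n+1}-h_n)\le\alpha h_{n+1}+s_n^2k_{n+1}.$$
If $U_{n+1}\ge0$, it follows that
$$E_{n+1}\le2s_n^2U_{n+1}+bs_n^2k_{n+1}+b\alpha h_{n+1}.$$
Put $\gamma=\min\big\{\frac{b-2}{2c},\frac{\beta-b}{bc},\frac{\rho\mu}\alpha\big\}$. Comparing the last bound with (4.8), we obtain
$$(1+\gamma\tau_n)E_{n+1}\le E_n+b\rho\tau_n\delta_{n+1}\qquad\text{whenever }U_{n+1}\ge0.\tag{4.9}$$

**Step 3.** We prove (a). We have
$$H_n=t_n(x_{n-1}-y|v_n)+t_nk_n+(\alpha-1)h_{n-1}.$$
Since $s_n-\beta+b\ge t_n$ and $\alpha-1\ge b$, this gives
$$E_n-s_nt_n(U_n-k_n)\ge\tfrac12\|t_nv_n+b(x_{n-1}-y)\|^2\ge0.\tag{4.10}$$
Let $N\ge1$ and $E^*=\max\{E_0,b\rho g(y)/\gamma\}\ge0$. If $U_N\ge0$, then $U_n\ge0$ for all $n\le N$ by (4.6). In that case (4.9) and Lemma 2.2 give $E_N\le E^*$, and (4.10) gives
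$$U_N-k_N\le E^*/(s_Nt_N).$$
If $U_N<0$, this inequality is trivial. By the definition of $U_N$, in both cases
$$\underline\xi\big(\Phi(x_N)-\Phi(y)\big)\le\varepsilon_Ng(y)+\frac{E^*}{\rho s_Nt_N}.$$

It remains to bound $E_0=(\alpha-1)(\alpha U_0+bh_0)$. For a fixed $\lambda\in B$, we have $U_0\le\rho\langle\lambda,W_0-\Phi(y)\rangle$, and $\langle\lambda,\Phi\rangle$ has a continuous affine minorant. By (A₃), $1+\|y\|^2$ is at most a constant multiple of $1+g(y)$. Hence the same is true of $E^*$, with a constant independent of $y$. This proves (a).

**Step 4.** We prove (b). The case $D=\emptyset$ is Lemma 4.1(c). Let $y\in D$. By Lemma 4.1(b), all $U_n$ are nonnegative, so (4.9) holds for all $n$. Moreover, (4.6) gives $s_nU_n\ge\alpha k_n\ge\beta k_n$, and so $bH_n\le E_n$. By Lemma 2.2,
$$\limsup_nH_n\le\frac\rho\gamma\lim_n\delta_n(y).$$
For $n\ge1$, the definition of $H_n$ reads
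$$\Big(1+\frac{\alpha-1}n\Big)h_n=h_{n-1}+\frac{H_n}n .$$
A second application of Lemma 2.2 yields
$$\limsup_n\tfrac12\|x_n-y\|^2\le\frac{\rho}{\gamma(\alpha-1)}\lim_n\delta_n(y).$$
Thus $\{x_n\}$ is bounded. Taking for $y$ the point $x^*$ of Lemma 4.1(d), we get $x_n\to x^*$. By (a) and Lemma 2.1(b), $x^*\in\mathbb S$. Hence $x^*$ solves (2.3). $\square$

**Remark 4.2.** Theorem 4.3 applies to $\varepsilon_n=c/n^2$ for $n\ge1$, with $\varepsilon_0=c$, for every $c>0$. The order $1/n^2$ in (a) is the best possible worst-case order for first order methods, already when $Z=\mathbb R$ [15]. For $C=\mathbb R^m_+$, the choice made in Theorem 4.1(b) gives an accelerated multiobjective proximal gradient method of the type in [20], with $\varepsilon_ng$ added to each criterion. If $g=\frac12\|\cdot\|^2$ and $D\ne\emptyset$, its limit is weakly efficient and has least norm among all points that are at least as good in every criterion.
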